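# Learning from Aggregated Data: Discrepancy versus Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that protects its users by releasing only sums of labels must decide which sums to release. Chen, Fu, Karbasi and Mirrokni showed that bags curated from the features lose nothing for generalized additive models, and they bounded the risk under random bags by the Rademacher complexity. We determine what curation achieves for every bounded model class. Up to logarithmic factors, the minimax excess risk for the linear loss, with $n$ curated bags and $N$ examples, is the *discrepancy* of the class on $n$ points plus its Rademacher complexity on $N$ points. Neither bound depends on any dimension of the class. The optimal scheme combines curated and random bags, serves all Lipschitz semilinear losses at once, and is label differentially private with privacy parameter of order $\sqrt{n/N}$. For VC classes, the lower bound extends to binary labels and adaptively chosen bags. With random bags, the discrepancy is replaced by a Rademacher complexity on $n$ points. Consequently, matching the supervised rate takes about $\sqrt N$ curated bags for tree ensembles, $N^{d/(d+1)}$ for halfspaces in $\mathbb R^d$, and $N^{d/(d+3)}$ for two-layer ReLU networks on the $d$-sphere. In each case it takes about $N$ random bags.

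## 1 Introduction

Several advertising and measurement systems show a learner the features of individual users but report their labels only as totals over groups, called bags. The number $n$ of totals is much smaller than the number $N$ of users. The design question is how much accuracy this must cost.

Chen, Fu, Karbasi and Mirrokni [9] compared two ways of forming bags, both of which allow overlaps. *Curated bags* depend on the features. They reproduce the gradients of a generalized additive model exactly, provided that the inputs of each sub-model are constant on the corresponding bags. *Random bags* ignore the features. They apply to any class, and their risk bound involves the Rademacher complexity at sample size $n$. This leaves open which other models benefit from curation, and by how much.

We answer this question for every bounded class. The Rademacher complexity measures the cost of rounding a fractional vector to signs at random, and the discrepancy measures the cost of rounding it as well as possible. Random and curated bags differ in exactly this way. Our contributions are the following.

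- We construct $n$ bags from the features alone whose totals suffice to train any model in the class, with error given by the discrepancy. The totals tolerate enough noise to make the release label differentially private (Theorem 2).
- We prove that no choice of $n$ bags from the features, and no training procedure, does better (Theorem 1). The two bounds match up to powers of $\log N$, with absolute constants. For VC classes, adaptive curation with binary labels gains at most factors polynomial in the VC dimension and $\log N$ (Theorem 3).
- We prove that bags chosen independently of the data cannot beat the centered Rademacher complexity (Theorem 4). We then compute, for standard models, how many bags are needed to match the supervised rate (Section 5).

As in [9], bags may overlap and the learner must output a member of the class. We make no claim about running time. Societal impact is discussed in Appendix A, and the longer proofs follow it.

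## 2 Related Work

For random bags, the analysis in [9] has been followed by a series of sharper ones [7, 16, 8, 3]. These give agnostic excess risk of order $\sqrt{\log|\mathcal F|/n}$ for a finite class $\mathcal F$ and general losses. Bag design has been studied for linear and generalized linear models by Javanmard, Fahrbach and Mirrokni [14] and by Agarwal et al. [1]. We know of no earlier characterization of curated bags by discrepancy.

Karnin and Liberty [15] proposed class discrepancy as the counterpart of Rademacher complexity for coresets. A coreset for a supervised problem is selected after seeing the labels, whereas our bags are fixed beforehand. Nikolov, Talwar and Zhang [24] related discrepancy to private query release. Like us, they treat a low-dimensional part of the data separately and project onto a feasible set. Dadush et al. [10] characterized hereditary discrepancy in general norms by Gaussian averages.

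Our proofs borrow several ideas. The use of $K$-convexity to bound Gaussian averages follows Milman and Pisier [21] and [10]. One step of Lemma 1 is a form of the geometric lemma of Milman and Szarek [22], and our estimator for random bags is a sign version of Mathé's [19]. The lower bounds use a scaling in the spirit of Forster [13], the random walk of Lovett and Meka [18] (see also Eldan and Singh [12]), and a hidden-coordinate argument from distributed estimation [26, 6].

## 3 Optimal Learning from Aggregate Labels Under Curated Bags

Throughout, $N\ge3$ and $L=\log N$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector and $\sigma$ for a vector of independent uniform signs. We make the usual measurability assumptions.

### 3.1 Bagging Schemes and Discrepancy

Fix a nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. The examples $(x_i,y_i)$, $i\in[N]$, are drawn independently from an unknown distribution $\mathbb P$ on $\mathcal X\times[-1,1]$.

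**Definition 1 (Scheme).** An *$n$-bag scheme* sees $x_1,\dots,x_N$ and chooses $n$ subsets of $[N]$, possibly at random. It receives the sum of the labels in each subset and outputs $\hat f\in\mathcal F$. Its *excess risk* is
$$\sup_{\mathbb P}\ \mathbb E\Big[\sup_{f\in\mathcal F}\mathbb E_{\mathbb P}[yf(x)]-\mathbb E_{\mathbb P}[y\hat f(x)]\Big].$$
We write $\mathcal E_{n,N}$ for the infimum of this quantity over all $n$-bag schemes.

This is the excess risk for the linear loss $-yf(x)$. When labels and predictions are signs, it is twice the excess classification error.

Given a tuple $x\in\mathcal X^M$, we identify $f$ with $(f(x_1),\dots,f(x_M))$ and set
$$h_x(z)=\sup_{f\in\mathcal F}\langle f,z\rangle,\qquad \|z\|_x=\frac{h_x(z)+h_x(-z)}2=\sup_{f,f'\in\mathcal F}\Big\langle\frac{f-f'}2,z\Big\rangle .$$
Then $\|\cdot\|_x$ is a seminorm bounded by the $\ell_1$ norm. For a symmetric random vector $z$ we have $\mathbb E h_x(z)=\mathbb E\|z\|_x$.

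**Definition 2 (Rademacher complexity and discrepancy).** A *partial coloring* is a vector in $[-1,1]^M$ with at least $M/2$ entries equal to $\pm1$. Define
$$\mathfrak R_M=\sup_{x\in\mathcal X^M}\frac{\mathbb E\|\sigma\|_x}M,\qquad 
\mathfrak D_M=\sup_{x\in\mathcal X^M}\ \sup_{a\in[-1,1]^M}\ \min_{\text{partial colorings }z}\frac{\|z-a\|_x}M .$$

Random rounding gives $\mathfrak D_M\le2\mathfrak R_M$. The discrepancy is often polynomially smaller, and it can be zero.

**Theorem 1 (Optimal Aggregate Learning).** The following hold for every class $\mathcal F$.

(a) If $k\in[N]$ and $n\ge CkL^3$, then
$$\mathcal E_{n,N}\le CL^4(\mathfrak D_k+\mathfrak R_N)+C/N .$$

(b) For every $n\ge 1$ we have $\mathfrak R_N\le CL\,\mathcal E_{n,N}$. If $64n\le M\le N$, then
$$\mathfrak D_M\le CL^{3/2}\,\mathcal E_{n,N}+C/N .$$

Thus $\mathcal E_{n,N}\approx\mathfrak D_n+\mathfrak R_N$, up to powers of $\log N$ in the value and in $n$, and an additive $O(1/N)$.

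### 3.2 Constructing the Bags

Small discrepancy means that any label vector can be described in few bits, to an accuracy sufficient for $\mathcal F$. This description is a nonlinear function of the labels, while bags can report only linear functions. The following proposition bridges the two for Gaussian labels. It carries the main idea of the construction, so we prove it here.

**Proposition 1 (Linearizing a Summary).** Let $\|\cdot\|$ be a seminorm on $\mathbb R^M$. Let $Q\in\mathbb R^M$ be a discrete function of $g$ with entropy $H$ in nats. There is an orthogonal projection $\Pi$ of rank at most $4H$ such that
$$\big(\mathbb E\|g-\Pi g\|^2\big)^{1/2}\le C\log(M+1)\,\big(\mathbb E\|g-Q\|^2\big)^{1/2}.$$

*Proof.* Let $m=\mathbb E[g\mid Q]$ and $W=\mathbb E[mg^\top]=\mathbb E[mm^\top]$, so that $0\preceq W\preceq I$. If $Q$ takes some value with probability $p$, then on that event Jensen's inequality gives
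$$e^{|m|^2}\le\mathbb E[e^{\langle m,g\rangle}\mid Q]\le e^{|m|^2/2}/p .$$
Hence $\operatorname{tr}W=\mathbb E|m|^2\le2H$. Jensen's inequality also gives $\mathbb E\|g-m\|^2\le4\,\mathbb E\|g-Q\|^2$.

Pisier's $K$-convexity inequality [25, Chapter 2] states that every square-integrable $\varphi:\mathbb R^M\to\mathbb R^M$ satisfies
$$\Big(\mathbb E\big\|\,\mathbb E[\varphi(g)g^\top]\,g\,\big\|^2\Big)^{1/2}\le C\log(M+1)\big(\mathbb E\|\varphi(g)\|^2\big)^{1/2}.$$
For $\varphi(g)=g-m$, the vector on the left is $(I-W)g$.

Let $\Pi$ project onto the eigenspaces of $W$ with eigenvalue at least $1/2$. Its rank is at most $4H$, and $I-\Pi\preceq4(I-W)^2$. The expectation of a convex function of a centered Gaussian vector is monotone in the covariance, which finishes the proof. ∎

Fix $k\in[N]$ and a sufficiently large absolute constant $C_0$. Put
$$\gamma=L\,\mathfrak D_k+N^{-2},\qquad q=\lceil C_0kL^2\rceil,\qquad \beta_M=C_0\sqrt{L/M}.$$

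**Lemma 1 (Curated Directions).** Let $x\in\mathcal X^M$ with $M\le N$. There exist a seminorm $\|\cdot\|_0$ on $\mathbb R^M$, an orthogonal projection $\Pi=\sum_{l=1}^qu_lu_l^\top$, and a set $G$ of $\lceil M/2\rceil$ indices such that:

1. $\|z\|_0\le\|z\|_x\le\|z\|_0+C\gamma\sqrt M\,|z|$ for all $z$;
2. $(\mathbb E\|(I-\Pi)g\|_0^2)^{1/2}\le CL^2\gamma\sqrt{Mq}$;
3. $|u_l(i)|\le\beta_M$ for all $l\in[q]$ and $i\in G$.

The scheme uses curated bags to measure the labels along the directions $u_l$, and random bags to measure the remainder. To *measure a sign vector on $G$* means the following. Split $G$ into two bags according to the signs, release both label sums with independent $\mathcal N(0,N)$ noise, and subtract the sum of the negative bag from that of the positive bag.

> **Algorithm 1: Pseudo-labels from curated and random bags**
>
> Start with $J=[N]$. While $J\neq\emptyset$, do the following.
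>
> 1. Apply Lemma 1 to the $M=|J|$ feature vectors indexed by $J$.
> 2. *Curated bags.* For each $l\in[q]$, draw independent signs $\chi_l(i)$, $i\in G$, with means $u_l(i)/\beta_M$. Measure $\chi_l$ on $G$ and call the result $\alpha_l$.
> 3. *Random bags.* For each $l\in[q]$, draw $\xi_l$ uniformly from $\{\pm1\}^J$. Measure $\xi_l$ on $G$ and call the result $\alpha'_l$.
> 4. Set $\tilde y=\beta_M\sum_l\alpha_lu_l+\frac1q\sum_l\alpha'_l(I-\Pi)\xi_l$.
> 5. Let $\hat y_G$ minimize $\|v-\tilde y\|_0$ over $v\in[-1,1]^J$ supported on $G$. Remove $G$ from $J$.
>
> Return the vector $\hat y\in[-1,1]^N$ assembled from the pieces $\hat y_G$.

No bag depends on a label, so all the sums can be released at once.

**Theorem 2 (Private Pseudo-labels).** Algorithm 1 uses $n\le CkL^3$ bags. For all $x\in\mathcal X^N$ and $y\in[-1,1]^N$,
$$\frac1N\,\mathbb E\|\hat y-y\|_x\le CL^4(\mathfrak D_k+\mathfrak R_N)+\frac CN .$$
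For $\delta\in(0,1)$, the release is $(\epsilon,\delta)$-differentially private with respect to changing one label, provided that $\epsilon=3\sqrt{n\log(1.25/\delta)/N}<1$.

Consider a semilinear loss $b(t)-yt+c(y)$ in the sense of [9], where $y$ is the transformed label and $b$ is $\lambda$-Lipschitz. Replacing $y$ by $\hat y$ changes the difference between the empirical risks of any two models by at most $2\|\hat y-y\|_x/N$. Suppose that $\hat f$ minimizes the empirical risk on the pseudo-labels to within $1/N$. By symmetrization and contraction, its expected excess risk is at most
$$\frac2N\,\mathbb E\|\hat y-y\|_x+2(1+\lambda)\mathfrak R_N+\frac1N .$$
One release therefore serves every such loss and every subclass of $\mathcal F$. The case $b=0$ proves Theorem 1(a).

### 3.3 Limits of Curation

A learner only has to name one good model, so Theorem 1(b) does not follow from the difficulty of estimating the risks of all models. Instead, we write the labels as a sum of $O(L)$ independent Gaussian vectors. One at a time, we delete from each summand the part that an independent run of the scheme cannot see. A good learner forces each deletion to have little effect on the optimal value. After a suitable rescaling, however, the deletions together halve that value. So the value was small to begin with, and this yields a partial coloring.

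That argument uses real labels and bags fixed in advance. A different argument removes both restrictions for VC classes. Call a scheme *adaptive* if each bag may also depend on the sums already received.

**Theorem 3 (Binary Labels and Adaptive Bags).** Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. Suppose that an adaptive scheme with $n\ge1$ bags has excess risk at most $\mathcal E$ over all distributions with labels in $\{\pm1\}$. Then $\mathfrak R_N\le CL\,\mathcal E$, and
$$\mathfrak D_M\le C\sqrt d\,L\,\mathcal E+C/N\qquad\text{whenever }Cnd^2L^4\le M\le N .$$

## 4 Learnability Under Random Bags

We say that a scheme uses *random bags* if its bags are independent of the sample. Their sizes and overlaps are arbitrary, and the output may still depend on all the features. This includes the sampling procedure of [9] and the random partitions of [7, 16, 8, 3].

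A single bag reveals the average label, so the relevant complexity is a centered one. With $\bar\sigma$ the average of the signs, define
$$\mathfrak R_n^\circ=\sup_{x\in\mathcal X^n}\frac1n\,\mathbb E\|\sigma-\bar\sigma\mathbf 1\|_x .$$

**Theorem 4.** Let $2\le n\le N$. If a scheme with $n$ random bags has excess risk $\mathcal E$, then
$$\mathfrak R_n^\circ\le CL^{3/2}\,\mathcal E+C/N .$$

We always have $\mathfrak R_n^\circ\ge\mathfrak R_n-n^{-1/2}$. If some difference $f-f'$ is not constant, then also $\mathfrak R_n^\circ\ge c_{\mathcal F}\,n^{-1/2}$, so $\mathfrak R_n^\circ$ is at least a class-dependent constant times $\mathfrak R_n$. Conversely, $n$ singleton bags achieve excess risk $O(\mathfrak R_n)$. The Rademacher complexity in the bound of [9] is therefore inherent to random bags.

## 5 Examples

For each class below, $\mathcal E_{n,N}$ is $N^{-1/2}$ plus the stated aggregation term. We suppress logarithms and constants depending on the dimension $d\ge2$ or the tree size.

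| Class | Aggregation term | Curated bags needed for rate $N^{-1/2}$ |
|---|---|---|
| Convex combinations of axis-parallel trees of bounded size on $\mathbb R^d$ | $n^{-1}$ | $N^{1/2}$ |
| Two-layer ReLU networks of any width and unit norm on $S^d$ | $n^{-\frac12-\frac3{2d}}$ | $N^{d/(d+3)}$ |
| Halfspaces in $\mathbb R^d$ | $n^{-\frac12-\frac1{2d}}$ | $N^{d/(d+1)}$ |
| Linear predictors of norm at most one on the unit ball of $\ell_2$ | $n^{-1/2}$ | $N$ |

By Theorem 4, about $N$ random bags are needed in every row.

To justify the table, let $\operatorname{disc}(M)$ be the supremum of $\min_{\chi}\|\chi\|_x$ over tuples of length at most $M$, where $\chi$ ranges over sign vectors. By [17], every $a\in[-1,1]^M$ can be rounded to signs at cost at most $2\operatorname{disc}(M)$. Hence $M\mathfrak D_M\le2\operatorname{disc}(M)$.

**Trees.** Boxes have polylogarithmic discrepancy [23], and a tree is a sum of boundedly many weighted boxes. Conversely, half the difference of two stumps can isolate any one of $M$ points with distinct first coordinates. Thus $\mathfrak D_M\ge1/M$.

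**ReLU networks.** The class is the absolutely convex hull of the functions $\max(\langle w,x\rangle,0)$ with $|w|=1$. Each of these equals $(|\langle w,x\rangle|+\langle w,x\rangle)/2$. Every probability measure on $S^d$ has a $k$-point approximation with error $O(k^{-1/2-3/(2d)})$ on all functions $|\langle w,\cdot\rangle|$ [27, Theorem 1]. Rounding this approximation and the first moment to a fine grid gives the cover in Lemma 2, with this error in place of $L\mathfrak D_k$. That cover is the only place where the proof of Theorem 2 uses discrepancy.

For the uniform measure, this rate is optimal among nonnegative $k$-point approximations [5]. Applying the first assertion of Lemma 2 to a polynomially fine discretization of that measure gives the matching lower bound on $\mathfrak D_k$, up to logarithms.

**Halfspaces.** The worst-case discrepancy of $M$ points is $\Theta(M^{1/2-1/(2d)})$ [2, 20], which gives the upper bound. For the lower bound, repeated partial coloring signs any $2^jm$ points at cost at most $\sum_{i=1}^j2^im\,\mathfrak D_{2^im}+2\operatorname{disc}(m)$. Taking $j$ to be a large constant shows that $\mathfrak D_M=\Omega(m^{-1/2-1/(2d)})$ for some $M\in[2m,2^jm]$. By Theorem 3, the rate in the table also holds for binary labels and adaptive bags.

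**Linear predictors.** Orthonormal points give $\mathfrak D_M\ge(2M)^{-1/2}$, while $\mathfrak R_M\le M^{-1/2}$. Here curation does not improve the rate.

Finally, suppose that $\mathcal F$ lies in a linear space of dimension $p$, as does an additive model over feature tables with $p$ cells in total. A vertex of $\{z\in[-1,1]^M:z-a\perp\mathcal F\}$ has at most $p$ fractional entries. Hence $\mathfrak D_M=0$ for $M\ge2p$, and the lossless case of [9] appears as a case of zero discrepancy.

## 6 Conclusion

The cost of aggregating labels is the discrepancy of the model class under curated bags, and its Rademacher complexity under random bags. The optimum is attained by a single private release that combines the two kinds of bags. Our lower bounds concern the linear loss, and strongly convex losses can allow faster rates. We leave open whether the bags can be computed efficiently from a training oracle, and whether Theorem 1(b) holds for binary labels with no dependence on dimension.

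## A Societal Impact

The results show how few statistics a platform needs to publish for a given model class. Exact sums over overlapping bags can expose individual labels, so the noise in Algorithm 1 should not be omitted. The privacy guarantee does not protect features.

## B Proof of Theorem 2

We use the following facts in this and later appendices.

- **Gaussian comparison.** The expectation of a convex function of a centered Gaussian vector is monotone in its covariance.
- **Contraction.** For any seminorm, fixed scalars $a_i$ and fixed vectors $v_i$, we have $\mathbb E\|\sum_i a_i\sigma_iv_i\|\le\max_i|a_i|\cdot\mathbb E\|\sum_i\sigma_iv_i\|$. For $p\ge1$, the $L_p$ norm of $\|\sum_i\sigma_iv_i\|$ is at most $\sqrt{\pi/2}$ times that of $\|\sum_i g_iv_i\|$.
- **Entropy duality** [4]. Let $K$ be a symmetric convex body, $K^\circ$ its polar and $B$ the Euclidean unit ball. If $B$ is covered by $e^s$ translates of $\rho K^\circ$, then $K$ is covered by $e^{Cs}$ translates of $C\rho B$.

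**Lemma 2.** Let $x\in\mathcal X^M$ with $M\le N$. Every $p\ge0$ with $\|p\|_1\le1$ is within $C\gamma$, in $\|\cdot\|_x$, of a nonnegative vector with at most $CkL$ nonzero entries. Moreover, the unit ball of $\ell_1^M$ is covered by $e^{CkL^2}$ balls of radius $C\gamma$ in $\|\cdot\|_x$.

*Proof.* Let $\theta=1-1/(2L)$ and $\Phi(p)=\sum_ip_i^\theta$. Initially $\Phi(p)\le M^{1-\theta}\le\sqrt e$.

Repeat the following step for as long as possible. Find $w\ge N^{-3}$, an integer power of two, such that at least $k$ entries of $p$ lie in $[w,2w)$. On $k$ of these entries take a partial coloring $z$ with $\|z\|_x\le k\mathfrak D_k$. Replace $p$ by whichever of $p\pm wz$ has smaller $\Phi$.

Both candidates are nonnegative. By concavity $\Phi$ never increases, so $w\le\|p\|_1\le\Phi(p)^{1/\theta}\le e$ throughout. On $(0,3w]$, the second derivative of $t^\theta$ is at most $-\theta(1-\theta)(3w)^{\theta-2}$. Since $|z|^2\ge k/2$, each step decreases $\Phi$ by at least $ckw^\theta/L\ge c'kw/L$.

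The process therefore stops, and the sum of $kw$ over all steps is at most $CL$. The total movement in $\|\cdot\|_x$ is at most $CL\mathfrak D_k$.

At the end, at most $CkL$ entries are at least $2N^{-3}$. Round all entries down to multiples of $2N^{-3}$, at cost at most $2N^{-2}$. The result has at most $CkL$ nonzero entries and is one of $e^{CkL^2}$ fixed vectors. To cover the $\ell_1$ ball, treat the positive and negative parts separately. ∎

*Proof of Lemma 1.* Put $s=kL^2$. Let $K\subseteq[-1,1]^M$ be the closed convex hull of the vectors $(f-f')/2$. Its support function is $\|\cdot\|_x$.

**The seminorm.** Since $\|z\|_1\le\sqrt M|z|$, Lemma 2 gives a cover of $B$ in $\|\cdot\|_x$. Apply entropy duality within the span of $K$. For $\rho=C\gamma\sqrt M$ we obtain two sets, each of size at most $e^{Cs}$:

- a set $\mathcal C$ that is a $\rho$-net of $B$ in $\|\cdot\|_x$;
- a symmetric set $\mathcal U\subseteq K$ that is a Euclidean $\rho$-net of $K$.

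Let $K_0=\operatorname{conv}\mathcal U$, and let $\|\cdot\|_0$ be its support function. Property 1 follows from $K_0\subseteq K\subseteq K_0+\rho B$.

**A decomposition of $K_0$.** For each pair $u,v\in\mathcal U$, subtract from $(u+v)/2$ a nearest point of $\mathcal U$. Let $Z$ be the set of the resulting vectors. It has at most $e^{Cs}$ elements, each of length at most $\rho$. By pairing terms and induction, every average of $2^j$ points of $\mathcal U$ lies in $\mathcal U+j\operatorname{conv}Z$.

Random sampling shows that every $f\in K_0$ is within Euclidean distance $\sqrt M\,2^{-j/2}$ of such an average. Taking $j=\lceil5\log_2N\rceil$, we can write
$$f=u+jz+e,\qquad u\in\mathcal U,\quad z\in\operatorname{conv}Z,\quad|e|\le N^{-2}\le\rho/\sqrt M .$$

**A short description of $g$.** Let $\Gamma$ be the least positive integer such that $|g|\le\Gamma\sqrt M$ and $|\langle v,g\rangle|\le\Gamma|v|$ for all $v\in\mathcal U\cup Z$. A union bound gives $\mathbb E\Gamma^2\le Cs$. For $f\in K_0$, the decomposition gives
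$$\langle f,g\rangle\le\Gamma\big(|u|+(j+1)\rho\big)\le\Gamma\big(|f|+2(j+1)\rho\big).$$
By the minimax theorem,
$$\min_{|v|\le\Gamma}\|g-v\|_0=\max_{f\in K_0}\big(\langle f,g\rangle-\Gamma|f|\big)\le2(j+1)\rho\,\Gamma .$$
Hence some $v\in\mathcal C$ satisfies $\|g-\Gamma v\|_0\le(2j+3)\rho\,\Gamma$. Take the first such $v$ in a fixed order, and set $Q=\Gamma v$.

The entropy of a positive integer random variable is at most its mean, so $Q$ has entropy at most $Cs$. Proposition 1 now gives a projection $\Pi$ of rank at most $q$ that satisfies property 2.

**Flat directions.** Since $\operatorname{tr}\Pi\le q$, we can choose $G$ so that $\Pi_{ii}\le2q/M$ for all $i\in G$. Write $\Pi=UU^\top$, where $U$ has $q$ columns, and multiply $U$ on the right by a uniformly random orthogonal matrix. Row $i$ becomes uniform on the sphere of radius $\sqrt{\Pi_{ii}}$ in $\mathbb R^q$.

Each entry in a row indexed by $G$ exceeds $t\sqrt{2/M}$ in absolute value with probability at most $2e^{-t^2/2}$. A union bound over at most $Mq$ entries shows that, for some rotation, the columns $u_l$ satisfy property 3. ∎

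*Proof of Theorem 2.* There are $O(L)$ iterations, each using $4q$ bags. Changing one label moves the vector of sums by at most $2\sqrt n$ in Euclidean norm. The privacy claim is then the guarantee of the Gaussian mechanism [11, Theorem A.1].

Fix one iteration. Let $y_G\in\mathbb R^J$ equal $y$ on $G$ and zero elsewhere. Property 1 and the choice of $\hat y_G$ give
$$\|\hat y_G-y_G\|_x\le2\|\tilde y-y_G\|_0+C\gamma M .\tag{1}$$
For independent pairs $(a_l,v_l)$ consisting of a scalar and a vector, symmetrization and contraction give
$$\mathbb E\Big\|\sum_l(a_lv_l-\mathbb E[a_lv_l])\Big\|_0\le2\,\mathbb E\Big[\max_l|a_l|\cdot\mathbb E_\sigma\Big\|\sum_l\sigma_lv_l\Big\|_0\Big].\tag{2}$$

**Random bags.** Each $\alpha'_l$ is subgaussian with variance proxy $3N$, and $\mathbb E[\alpha'_l\xi_l]=y_G$. Apply (2) and Cauchy–Schwarz, and then compare the signs $\xi_l(i)$ with Gaussians. By property 2,
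$$\mathbb E\Big\|\frac1q\sum_l\alpha'_l(I-\Pi)\xi_l-(I-\Pi)y_G\Big\|_0\le C\sqrt{\frac{LN}q}\,\big(\mathbb E\|(I-\Pi)g\|_0^2\big)^{1/2}\le CL^{5/2}\gamma\sqrt{MN}.\tag{3}$$

**Curated bags.** The errors $\beta_M\alpha_l-\langle u_l,y_G\rangle$ are independent, centered and subgaussian with variance proxy $3N\beta_M^2$. The vector $\sum_lg_lu_l$ has covariance $\Pi\preceq I$. So (2), Gaussian comparison and contraction give
$$\mathbb E\Big\|\beta_M\sum_l\alpha_lu_l-\Pi y_G\Big\|_0\le CL\sqrt{N/M}\;\mathbb E\|g\|_x\le CL^{3/2}\sqrt{N/M}\;\mathbb E\|\sigma\|_x ,\tag{4}$$
where $g,\sigma\in\mathbb R^J$.

Repeat each feature vector indexed by $J$ exactly $r=\lfloor N/M\rfloor$ times, and pad the tuple to length $N$. A sum of $r$ random signs has expected absolute value at least $c\sqrt r$. Jensen's inequality therefore gives $N\mathfrak R_N\ge c\sqrt r\,\mathbb E\|\sigma\|_x$. Hence (4) is at most $CL^{3/2}N\mathfrak R_N$.

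Insert (3) and (4) into (1), and sum over the iterations. The value of $M$ is at least halved each time, so
$$\mathbb E\|\hat y-y\|_x\le CL^{5/2}N(\gamma+\mathfrak R_N).$$
Substituting the value of $\gamma$ proves the theorem. ∎

## C Proof of Theorem 1(b)

Lemma 3 turns a Gaussian vector of small seminorm into a partial coloring. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Lemma 3.** Let $V\subseteq\mathbb R^M$ have codimension at most $M/4$. For every seminorm and every $a\in[-1,1]^M$, some partial coloring $z$ satisfies $\|z-a\|\le8\,\mathbb E\|P_Vg\|$.

*Proof.* Start at $z_0=a$ and run $dz_t=P_{V_t}\,dB_t$, where $B_t$ is a Brownian motion and
$$V_t=\{v\in V:\ v_i=0\text{ whenever }|z_t(i)|=1\}.$$
The subspace changes at most $M$ times, and $z_t$ stays in the cube. Until $z_t$ is a partial coloring, $\dim V_t\ge M/4$. We have
$$M\ge\mathbb E|z_{16}|^2\ge\int_0^{16}\mathbb E\dim V_t\,dt,$$
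so $z_{16}$ is a partial coloring with probability at least $3/4$.

Let $B'$ be an independent Brownian motion. Adding $\int_0^{16}(P_V-P_{V_t})\,dB'_t$ to $z_{16}-a$ produces a vector distributed as $4P_Vg$. The added term has mean zero given $B$, so $\mathbb E\|z_{16}-a\|\le4\,\mathbb E\|P_Vg\|$. By Markov's inequality, the required bound holds with probability at least $1/2$. The two events therefore intersect. ∎

Lemma 4 rescales a few directions so that no direction is measured too often.

**Lemma 4.** Let $S$ be a random $n\times M$ matrix taking finitely many values. There is a symmetric matrix $0\preceq A\preceq I$ with $\operatorname{rank}(I-A)\le16n$ such that the projection $\Pi$ onto the row space of $SA$ satisfies $\mathbb E\,\Pi\preceq I/16$.

*Proof.* For $\tau>0$, maximize
$$\tfrac1{16}\log\det\Sigma-\mathbb E\log\det(\tau I+S\Sigma S^\top)$$
over $0\prec\Sigma\preceq I$. The maximum is attained, because the objective tends to $-\infty$ as $\det\Sigma\to0$. At a maximizer, set
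$$A_\tau=\Sigma^{1/2},\qquad T_\tau=SA_\tau,\qquad P_\tau=T_\tau^\top(\tau I+T_\tau T_\tau^\top)^{-1}T_\tau .$$
Then $0\preceq P_\tau\preceq I$ and $\operatorname{tr}P_\tau\le n$.

Along the path $A_\tau(I+tH)A_\tau$, the derivative of the objective at $t=0$ is $\operatorname{tr}\big(H(I/16-\mathbb EP_\tau)\big)$. It is nonpositive whenever the path is feasible for small $t>0$. Taking $H=-vv^\top$ gives $\mathbb EP_\tau\preceq I/16$. Taking $H$ to be the projection onto the range of $I-A_\tau$ gives $\operatorname{rank}(I-A_\tau)\le16n$.

Let $\tau\to0$ along a sequence on which $A_\tau\to A$ and, for each value of $S$, $P_\tau\to P$. Both bounds pass to the limit. The identity $(I-P_\tau)T_\tau^\top T_\tau=\tau P_\tau$ shows that $P$ is the identity on the row space of $SA$. Since $P\succeq0$, we conclude that $\Pi\preceq P$. ∎

*Proof of Theorem 1(b).* Fix a scheme with excess risk $\mathcal E$. Write $\operatorname{clip}$ for truncation to $[-1,1]$.

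**The discrepancy term.** Fix $x\in\mathcal X^M$ and drop it from the subscripts. Let $r=\lceil8L\rceil$ and $\kappa=C\sqrt{rL}$. For $z\in\mathbb R^M$, consider the distribution that draws a uniform index $i\in[M]$ and returns $(x_i,\operatorname{clip}(z_i/\kappa))$.

Let $\omega$ consist of the $N$ sampled indices and the randomness of the scheme. Its law does not depend on $z$. It determines the matrix $S$ whose $(l,i)$ entry counts the examples with index $i$ in bag $l$.

When $\|z\|_\infty\le\kappa$, the label sums are $Sz/\kappa$. The output is then a function $\varphi(\omega,Sz)\in\mathcal F$, and
$$h(z)-\mathbb E\langle\varphi(\omega,Sz),z\rangle\le\kappa M\mathcal E .$$
Extend $\varphi$ to all values of $Sz$ by a fixed member of $\mathcal F$. The left side is always at most $2\|z\|_1$. Now let $z$ be independent of $\omega$ and distributed as a mixture of centered Gaussians with covariance at most $rI$. Gaussian tail bounds and Cauchy–Schwarz give
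$$\mathbb E h(z)\le\mathbb E\langle\varphi(\omega,Sz),z\rangle+\Delta,\qquad\Delta=\kappa M\mathcal E+N^{-2}.\tag{5}$$

Take $A$ from Lemma 4. Let $\omega_1,\dots,\omega_r,g_1,\dots,g_r$ be independent copies of $\omega$ and $g$. Let $\Pi_j$ project onto the row space of $S_jA$. For $0\le j\le r$, define
$$z_j=A\sum_{i\le j}\Pi_ig_i+A\sum_{i>j}g_i .$$
The vector $z_{j-1}$ is independent of $\omega_j$ and satisfies the conditions for (5). The difference $z_{j-1}-z_j=A(I-\Pi_j)g_j$ is annihilated by $S_j$, and it has mean zero given $(\omega_j,z_j)$. Therefore
$$\mathbb E h(z_{j-1})\le\mathbb E\langle\varphi(\omega_j,S_jz_j),z_j\rangle+\Delta\le\mathbb E h(z_j)+\Delta .\tag{6}$$

Put $w=\mathbb E h(Ag)=\mathbb E\|Ag\|$, so that $\mathbb E h(z_0)=\sqrt r\,w$. Let $\Lambda$ be the largest eigenvalue of $\sum_j\Pi_j$. For independent matrices between $0$ and $I$, the matrix Chernoff bound [28, Theorem 5.1.1] gives
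$$\mathbb E\Lambda\le(e-1)\,\lambda_{\max}\Big(\sum_j\mathbb E\,\Pi_j\Big)+\log M\le\frac{(e-1)r}{16}+\frac r8\le\frac r4 .$$
Given the projections, $z_r$ is centered Gaussian with covariance at most $\Lambda A^2$. Hence $\mathbb E h(z_r)\le w\,\mathbb E\sqrt\Lambda\le\sqrt r\,w/2$. Summing (6) over $j$ yields $w\le2\sqrt r\,\Delta$.

The subspace $V=\ker(I-A)$ has codimension at most $16n\le M/4$, and $P_V\preceq A^2$. By Lemma 3, every $a\in[-1,1]^M$ is within $16\sqrt r\,\Delta$ of a partial coloring. Dividing by $M$ and taking the supremum over $x$ gives $\mathfrak D_M\le CL^{3/2}\mathcal E+C/N$.

**The Rademacher term.** Fix $x\in\mathcal X^N$, a number $\beta\in(0,1/2]$, and uniform signs $\sigma$. Each example has a uniform index $i$, feature $x_i$, and a label in $\{\pm1\}$ with mean $\beta\sigma_i$. Give the learner all the indices and labels. Let $n_i$ be the number of examples with index $i$, so that $\mu=\mathbb E\max_in_i$ lies in $[1,CL]$.

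Given the indices, the posterior means $m_i=\mathbb E[\sigma_i\mid\text{data}]$ are independent and symmetric. They satisfy $|m_i|\le n_i\operatorname{artanh}\beta\le2\beta n_i$. By contraction,
$$\mathbb E\langle\hat f,\sigma\rangle\le\mathbb E h(m)\le2\beta\mu\,\mathbb E h(\sigma).$$
With $\beta=1/(4\mu)$, the excess risk is at least $\beta\,\mathbb E h(\sigma)/(2N)$. Thus $\mathfrak R_N\le CL\,\mathcal E$. ∎

## D Proof of Theorem 3

The preceding bound on $\mathfrak R_N$ used binary labels and gave the learner the whole sample, so it applies here. It remains to bound $\mathfrak D_M$. Fix $x\in\mathcal X^M$. By Sauer's lemma, $\mathcal F$ has at most $e^{CdL}$ restrictions to $x$.

**Choosing directions.** Pick $f_1,f_2,\dots\in\mathcal F$ greedily, so that $f_j$ maximizes the Euclidean distance $\rho_j$ from the span of its predecessors. Then $\sqrt N\ge\rho_1\ge\rho_2\ge\cdots$. Let $t=\lfloor M/4\rfloor$ and $V=\{f_1,\dots,f_{t-1}\}^\perp$. Every $f\in\mathcal F$ has $|P_Vf|\le\rho_t$, so $\mathbb E\|P_Vg\|\le C\rho_t\sqrt{dL}$. By Lemma 3, it suffices to prove
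$$\rho_t\le C\sqrt L\,M\mathcal E+C/N .\tag{7}$$

We may assume $\rho_t>1/N$. Let $u_1,\dots,u_t$ be the orthonormal Gram–Schmidt vectors of $f_1,\dots,f_t$. Set $r=\lceil C_1dL\rceil$ and $k=\lceil C_2nr^2L\rceil$ for large constants $C_1,C_2$.

The assumption on $M$ ensures that $[t]$ contains more than $\frac32\log_2N$ disjoint blocks of $k$ consecutive indices. On one of these blocks, say $W$, the value $\rho_j$ decreases by a factor of at most two. Let $\rho\ge\rho_t$ be its first value. Then
$$\sum_{j\in W}\langle f,u_j\rangle^2\le\rho^2\quad(f\in\mathcal F),\qquad\langle f_j,u_j\rangle\ge\rho/2\quad(j\in W).\tag{8}$$

**The distributions.** For a sign matrix $\xi\in\{\pm1\}^{[r]\times W}$, let
$$v_p=\sum_{j\in W}\xi_{pj}u_j,\qquad v=\frac1r\sum_{p=1}^rv_p .$$
Each example draws a uniform pair $(i,p)\in[M]\times[r]$, and we call $p$ its *group*. It has feature $x_i$ and a label in $\{\pm1\}$ with mean $\operatorname{clip}(v_p(i)/\kappa)$, where $\kappa=C\sqrt L$.

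Let $\mathbb E_0$ refer to uniform $\xi$. Let $\mathbb E_j$ refer to $\xi$ conditioned on column $j$ being all ones. Under the latter law, $v_p(i)$ is $u_j(i)$ plus a centered subgaussian variable with variance proxy one. So, for a large enough constant in $\kappa$, the guarantee of the scheme implies
$$\mathbb E_j\big[h(v)-\langle\hat f,v\rangle\big]\le\kappa M\mathcal E+1/N .$$
By (8), we have $\mathbb E_j\max_f|\langle f,v-u_j\rangle|\le C\rho\sqrt{dL/r}\le\rho/32$. It follows that
$$\frac{7\rho}{16}-\mathbb E_j\langle\hat f,u_j\rangle\le\kappa M\mathcal E+\frac1N .\tag{9}$$

**The special column is hidden.** Let $\omega$ consist of all the sampled pairs and the randomness of the scheme. Let $T$ record, for each bag and each group, the sum of the labels in their intersection. The output is a function of $(\omega,T)$, and $T$ takes at most $(2N+1)^{nr}$ values.

Work under uniform $\xi$ and condition on $\omega$. The $r$ objects consisting of row $p$ of $\xi$ and the labels of group $p$ are independent. A given value of $T$ determines all the bags, even when they are chosen adaptively. The event that $T$ takes this value is therefore an intersection of $r$ events, one for each object. Hence the rows of $\xi$ remain independent given $(\omega,T)$.

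Put $m_{pj}=\mathbb E_0[\xi_{pj}\mid\omega,T]$. By Bayes' rule, the likelihood ratio of $(\omega,T)$ under $\mathbb E_j$ relative to $\mathbb E_0$ is
$$\prod_p(1+m_{pj})\ge1-\sum_p|m_{pj}| .$$
So the total variation distance $\tau_j$ between these two laws is at most $\mathbb E_0\sum_p|m_{pj}|$. Pinsker's inequality and the independence of the entries of $\xi$ give
$$\frac12\sum_{p,j}\mathbb E_0m_{pj}^2\le\sum_{p,j}I(\xi_{pj};T\mid\omega)\le I(\xi;T\mid\omega)\le nr\log(2N+1).$$
By Cauchy–Schwarz,
$$\frac1k\sum_{j\in W}\tau_j\le r\sqrt{\frac{2n\log(2N+1)}k}\le\frac1{16}.$$
Using (8) once more,
$$\frac1k\sum_{j\in W}\mathbb E_j\langle\hat f,u_j\rangle\le\frac1k\,\mathbb E_0\sum_{j\in W}\langle\hat f,u_j\rangle+\frac{2\rho}{16}\le\frac\rho{\sqrt k}+\frac\rho8\le\frac\rho4 .$$
Averaging (9) over $j\in W$ now proves (7). ∎

## E Proof of Theorem 4

Fix $x\in\mathcal X^n$, and let $P$ be the projection onto $\mathbf 1^\perp\subset\mathbb R^n$. Draw $z=\beta Pg$, where $\beta\le1$ is chosen below. Example $j$ has a uniform index $i_j\in[n]$, feature $x_{i_j}$, and label $\operatorname{clip}((z_{i_j}+\zeta_j)/\kappa)$. Here the $\zeta_j$ are independent standard Gaussians and $\kappa=C\sqrt L$.

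Let $\hat f$ be the output when the scheme is run on the unclipped labels, with a fixed default on impossible sums. For a large enough constant in $\kappa$, both the probability that some label is clipped and the expected clipping error of a label are at most $N^{-20}$. Hence
$$\mathbb E\big[h(z)-\langle\hat f,z\rangle\big]\le\kappa n\mathcal E+CN^{-2}.\tag{10}$$

From the bags, choose an $N\times n$ matrix $U$ with orthonormal columns whose span contains all the bag indicators. Denote its rows by $u_j^\top$. The label sums are determined by
$$Tz+U^\top\zeta,\qquad\text{where }T=\sum_{j=1}^Nu_j(Pe_{i_j})^\top .$$

The bags are independent of the indices. So, given $U$, the summands $X_j$ of $T$ are independent and centered, with operator norm at most one. They satisfy $\sum_j\mathbb EX_jX_j^\top\preceq I$ and $\sum_j\mathbb EX_j^\top X_j=P\preceq I$. Under these conditions, the matrix Bernstein inequality [28, Theorem 6.1.1] gives
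$$\mathbb E\|T\|_{\mathrm{op}}\le\sqrt{2\log(2n)}+\tfrac13\log(2n)\le CL .$$

Condition on the bags and the indices, and note that $U^\top\zeta$ is standard Gaussian. The posterior mean of $z$ given $Tz+U^\top\zeta$ is then centered Gaussian with covariance
$$\beta^4PT^\top(I+\beta^2TT^\top)^{-1}TP\preceq\beta^4\|T\|_{\mathrm{op}}^2\,P .$$
Gaussian comparison gives $\mathbb E\langle\hat f,z\rangle\le CL\beta^2\,\mathbb E\|Pg\|$, whereas $\mathbb E h(z)=\beta\,\mathbb E\|Pg\|$. Taking $\beta=c/L$ in (10), we obtain
$$\mathbb E\|Pg\|\le CL^{3/2}n\mathcal E+CLN^{-2}.$$
Finally, $\mathbb E\|P\sigma\|\le\sqrt{\pi/2}\;\mathbb E\|Pg\|$ and $P\sigma=\sigma-\bar\sigma\mathbf 1$. Dividing by $n$ and taking the supremum over $x$ proves the theorem. ∎
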